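# Procrustes Wasserstein Metric for Independent Signals: A Dimension-Free Kac–Bernstein Theorem with Applications to Latent Source Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Procrustes Wasserstein distance between two Gaussian measures is computed by matching their principal components. We prove that this holds, up to a universal factor, for all measures with independent components, even when each component is a random element of a Hilbert space. The main step is a sharp stability theorem for the Kac–Bernstein characterization. If $X_1,X_2$ are independent and $(X_1+X_2,X_1-X_2)$ is within $\varepsilon$ of a product measure in $W_2$, then after centering both are within $C\varepsilon$ of a single Gaussian measure. The constant depends neither on the dimension nor on the laws, and only second moments are assumed. We deduce that latent independent signals can be stably recovered after an unknown orthogonal mixing.

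## 1 Introduction

The Procrustes Wasserstein distance compares two distributions after the best rigid alignment [1]. Meugang Toukam [19] studied it from a dynamical point of view, later developed with von Renesse and Storn [20]. That work shows that for Gaussian measures the nonconvex alignment problem reduces to sorting eigenvalues, and uses this to recover a latent Gaussian law from data $r=Vp$ with an unknown orthogonal $V$.

A Gaussian measure is a rotated product measure, and $r=Vp$ with independent coordinates $p_j$ is the model of independent component analysis [5]. This suggests a question: can mixing bring two product measures much closer than any matching of their factors does? We show that it cannot.

The underlying rigidity is classical. By the theorems of Kac–Bernstein and Darmois–Skitovich [13], only Gaussian components can be mixed without destroying independence. For random vectors, Gabovich [10] proved stability in the Lévy metric at an iterated logarithmic rate. The closest result to ours is due to Mahvari and Kramer [17]. Extending scalar work of Klebanov and Yanushkevichius, they obtain a linear rate for the uniform distance between characteristic functions, with dimension-dependent constants. That distance does not control $W_2$. Dimension-free estimates are known for the related entropy power inequality under uniform log-concavity [6, 8]. Wasserstein distances to the Gaussian have also been used to identify independent components [12, 14].

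We obtain the following results.

- **Dimension-free Kac–Bernstein theorem.** In every separable Hilbert space, the $W_2$ distance of $(X_1+X_2,X_1-X_2)$ from independence is equivalent to the distance of $X_1,X_2$ from a common Gaussian law (Theorem 1).
- **General mixing.** The estimate extends to any number of components and any orthogonal matrix, with a universal constant and weights of optimal order (Theorem 2).
- **Formula for product measures.** The Procrustes Wasserstein distance is equivalent to the cost of the best matching of the factors (Theorem 3).
- **Source recovery.** The latent laws are recovered with a universal Lipschitz constant, with no assumption of Gaussianity or non-Gaussianity (Proposition 1).

## 2 Reminder: Procrustes distance, Gaussian measures and Gaussian observations

### 2.1 The Procrustes Wasserstein distance

Let $H$ be a real separable Hilbert space. Unless stated otherwise, measures and random vectors are centered and have finite second moments. We write $|\cdot|$ for Hilbert and Hilbert–Schmidt norms, and $\|X\|^2=\mathbb E|X|^2$. The letter $C$ denotes universal constants.

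A matrix $\theta\in O(d)$ acts on $H^d$ by $(\theta x)_i=\sum_j\theta_{ij}x_j$. We set
$$\bar d(\mu,\nu)=\min_{\theta\in O(d)}W_2(\theta_\#\mu,\nu).$$
For $H=\mathbb R$ this is the static distance of [19]. For $H=\mathbb R^n$ it compares random configurations of $n$ landmarks in $\mathbb R^d$, and for $H=L^2(0,1)$ it compares random paths. We write $\alpha^+=\alpha$, and $\alpha^-$ for the image of $\alpha$ under $x\mapsto-x$.

For two families of independent vectors, coupling the terms independently gives
$$W_2^2\Big(\sum_kX_k,\sum_kX_k'\Big)\le\sum_kW_2^2(X_k,X_k').\tag{1}$$

### 2.2 Gaussian measures

Let $\gamma_\alpha$ be the Gaussian measure with the same covariance $\Sigma_\alpha$ as $\alpha$, and put $\delta(\alpha)=W_2(\alpha,\gamma_\alpha)$. We have
$$W_2(\gamma_\alpha,\gamma_{\alpha'})\le|\Sigma_\alpha^{1/2}-\Sigma_{\alpha'}^{1/2}|\le\sqrt2\,W_2(\alpha,\alpha').\tag{2}$$
The first inequality follows by using a common white noise. The second is the Araki–Yamagami inequality $|(A^*A)^{1/2}-(B^*B)^{1/2}|\le\sqrt2|A-B|$ [2], applied to the operators $h\mapsto\langle h,X\rangle$ and $h\mapsto\langle h,X'\rangle$ of an optimal coupling. In particular $\delta$ is continuous for $W_2$.

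### 2.3 Gaussian observations

Let $Z$ be a bounded random vector in finite dimension. For a positive semidefinite matrix $Q$, the *observation of strength $Q$* is
$$y_Q=QZ+B_Q,\qquad B_Q\sim\mathcal N(0,Q)\ \text{ independent of }Z.$$
We identify $Q$ with its quadratic form. For instance, if $A$ is a linear function of $Z$, the strength $|A|^2$ amounts to observing $A$ with standard Gaussian noise.

Along an increasing chain of strengths we always give $B_Q$ independent increments. The posterior law is proportional to $e^{\langle y_Q,z\rangle-\langle z,Qz\rangle/2}$ times the prior, so it depends only on the last observation. Put
$$m_Q=\mathbb E[Z\mid y_Q],\qquad \Gamma_Q=\operatorname{Cov}(Z\mid y_Q),\qquad \operatorname{mmse}_A(Q)=\|A-\mathbb E[A\mid y_Q]\|^2 .$$
Note that $\Gamma_Q$ is the derivative of $m_Q$ with respect to $y_Q$.

Along a path $Q+uP$ with $P\ge0$, the filtering equations [15, Chapters 7–8], also known as stochastic localization [7], are
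$$dy_u=Pm_u\,du+P^{1/2}d\beta_u,\qquad dm_u=\Gamma_uP^{1/2}d\beta_u,\tag{3}$$
where $\beta$ is a standard Brownian motion. Let $A,A'$ be linear functions of $Z$. The Itô isometry gives
$$-\frac{d}{du}\operatorname{mmse}_A(Q+uP)\ge\mathbb E|\operatorname{Cov}(A,A'\mid y_u)|^2\quad\text{if }P\ge|A'|^2,\tag{4}$$
with equality if $P=|A'|^2$.

Now observe a bounded vector $X$ of covariance $\Sigma$ with strength $uI$. Set $M_u=\mathbb E\Gamma_u$ and $\Gamma_u^0=\Sigma(I+u\Sigma)^{-1}$. Comparison with the best linear estimator gives $0\le M_u\le\Gamma_u^0\le I/u$. Since $X=\int_0^\infty\Gamma_u\,d\beta_u$, the quantity
$$\mathcal V(X):=\int_0^\infty\mathbb E|\Gamma_u-M_u|^2du=\operatorname{tr}\Sigma-\int_0^\infty|M_u|^2du$$
is finite. As in Eldan, Mikulincer and Zhai [9], we couple $X$ with a Gaussian stochastic integral, here $\int_0^\infty\Gamma_u^0\,d\beta_u\sim\mathcal N(0,\Sigma)$. This yields
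$$\delta(X)^2\le\int_0^\infty\mathbb E|\Gamma_u-\Gamma_u^0|^2du=2\operatorname{tr}\Sigma-2\int_0^\infty\operatorname{tr}(M_u\Gamma_u^0)\,du\le2\mathcal V(X).\tag{5}$$

## 3 A Dimension-Free Kac–Bernstein Theorem

**Theorem 1.** *Let $a,b\ge1/4$ with $a^2+b^2=1$. Let $X_1,X_2,Y_1,Y_2$ take values in $H$, with $X_1$ independent of $X_2$ and $Y_1$ independent of $Y_2$. Put*
$$S=aX_1+bX_2,\qquad D=-bX_1+aX_2,\qquad \varepsilon^2=\|S-Y_1\|^2+\|D-Y_2\|^2 .$$
*Then there is a Gaussian measure $\gamma$ on $H$, namely $\gamma_{X_1}$, such that*
$$W_2(X_1,\gamma)+W_2(X_2,\gamma)\le C\varepsilon .$$

The converse also holds. Since $\gamma\otimes\gamma$ is rotation invariant, the left side bounds the distance from $(S,D)$ to a product measure.

**Proof.** Project each of the four vectors on a finite-dimensional subspace, truncate it and center it. This preserves the independence assumptions and changes the vectors arbitrarily little in $L^2$. By (2), we may therefore assume that they are bounded and that $\dim H<\infty$.

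We measure how much a better observation of $D$ helps to estimate $S$. Define
$$q_0=2|S|^2+|D|^2,\qquad q_1=2|S|^2+2|D|^2,$$
$$g(s)^2=\operatorname{mmse}_S(sq_0)-\operatorname{mmse}_S(sq_1),\qquad \mathcal K=\int_0^\infty g(s)^2\,\frac{ds}s .$$
The independence of $X_1,X_2$ will bound $\mathcal K$ from below, and that of $Y_1,Y_2$ from above.

**Lemma 1.** $\mathcal V(X_1)\le C\mathcal K$.

*Proof.* Fix $s$ and write $g=g(s)$. Let $y^i_u=uX_i+B^i_u$, with independent Brownian motions $B^i$ and posterior means $m^i_u$. Put
$$\zeta_i=B^i_{2s}-B^i_s,\qquad\eta_i=sX_i+\zeta_i,\qquad\zeta_+=a\zeta_1+b\zeta_2,\qquad\zeta_-=-b\zeta_1+a\zeta_2 .$$
Since $|S|^2+|D|^2=|X_1|^2+|X_2|^2$, we have $g=\|T-\Phi\|$, where
$$T=am^1_{2s}+bm^2_{2s},\qquad\Phi=\mathbb E[S\mid y^1_s,\,y^2_s,\,a\eta_1+b\eta_2].$$

*Step 1: the response to fresh noise is almost linear.* We use a Hermite expansion, as Brown [4] and Barron [3] did for the central limit theorem. Conditionally on $\mathcal A_i=\sigma(X_i,y^i_s)$, expand in $\zeta_i$:
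$$m^i_{2s}=c_i+L_i\zeta_i+r_i ,$$
where $r_i$ contains the degrees at least two. Gaussian integration by parts gives $L_i=\mathbb E[\Gamma^i_{2s}\mid\mathcal A_i]$.

Let $\Pi$ be the conditional expectation given $\mathcal A_1,\mathcal A_2,\zeta_+$. It preserves degrees and fixes $\Phi$, so $\|T-\Pi T\|\le g$. The part of degree one of $T-\Pi T$ is $ab(L_2-L_1)\zeta_-$. By Mehler's formula, $\|\Pi r_1\|\le a^2\|r_1\|$ and $\|\Pi r_2\|\le b^2\|r_2\|$. As $r_1,r_2$ are orthogonal, it follows that
$$\|\Pi(ar_1+br_2)\|^2\le(a^4+b^4)\|ar_1+br_2\|^2.$$
Using $1-a^4-b^4=2a^2b^2$, we obtain
$$a^2b^2s\,\|L_1-L_2\|^2+2a^2b^2\big(a^2\|r_1\|^2+b^2\|r_2\|^2\big)\le g^2 .$$

Let $L=\mathbb EL_1$, so that $0\le L\le I/(2s)$. By independence, $\|L_1-L_2\|^2=\|L_1-L\|^2+\|L_2-L\|^2$. Setting
$$\psi_i=m^i_{2s}-L\eta_i,\qquad \xi=c_2-sLX_2,$$
we conclude that $\xi$ is $\mathcal A_2$-measurable and that $\|\psi_2-\xi\|\le Cg$.

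*Step 2: $\psi_1$ can be read from a weaker observation.* We have $a\psi_1=T-L(a\eta_1+b\eta_2)-b\psi_2$. Replace $T$ by $\Phi$ and $\psi_2$ by $\xi$. This shows that $\psi_1$ is within $Cg$ of a function of
$$y^1_s,\qquad\tilde\eta:=a^2sX_1+a\zeta_+,\qquad(X_2,y^2_s).$$
The last pair is independent of $(\psi_1,y^1_s,\tilde\eta)$ and can be averaged out.

Drop the superscript $1$ and put $s'=(1+a^2)s$. Comparing noise covariances shows that $(y_s,\tilde\eta,\eta_1)$ has the same law as $(y_s,\,y_{s'}-y_s,\,y_{2s}-y_s)$. The variable $\psi_1$ is a function of the first and third entries. Hence, if $\mathcal F_u$ is the filtration of $y$,
$$\|\psi_1-\mathbb E[\psi_1\mid\mathcal F_{s'}]\|\le Cg .$$

*Step 3: integration over scales.* For $s\le u\le2s$,
$$\mathbb E[\psi_1\mid\mathcal F_u]=m_u-L\big(y_u-y_s+(2s-u)m_u\big).$$
By (3), its differential is $(K_u\Gamma_u-L)\,d\beta_u$, where $K_u=I-(2s-u)L\ge I/2$. Both $K_u$ and $L$ are deterministic, so
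$$Cg(s)^2\ge\int_{s'}^{2s}\mathbb E|K_u\Gamma_u-L|^2du\ge\frac14\int_{(1+a^2)s}^{2s}\mathbb E|\Gamma_u-M_u|^2du .$$
Integrating against $ds/s$ gives $\log\big(2/(1+a^2)\big)\,\mathcal V(X_1)\le C\mathcal K$. Since $a^2\le15/16$, the lemma follows. ∎

For the upper bound, we first show that observing a small vector has little effect, even when summed over all scales.

**Lemma 2.** *Let $A,e$ be linear functions of $Z$, let $q\ge|A|^2$, and let $\kappa>0$. Then*
$$\int_0^\infty\big[\operatorname{mmse}_A(sq)-\operatorname{mmse}_A\big(s(q+\kappa|e|^2)\big)\big]\frac{ds}s\le\kappa\|e\|^2 .$$

*Proof.* Put $P_t=q+t|e|^2$. By the equality case of (4), the left side equals
$$\int_0^\kappa\!\int_0^\infty\mathbb E|\operatorname{Cov}(A,e\mid y_{sP_t})|^2\,ds\,dt .$$
Since $P_t\ge|A|^2$, we can apply (4) again with the roles of $A$ and $e$ exchanged. The integrand is then at most $-\frac d{ds}\operatorname{mmse}_e(sP_t)$, so the inner integral is at most $\|e\|^2$. ∎

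**Lemma 3.** *For $0<\tau\le1/2$ we have $\mathcal K\le C\big(\tau\,\mathcal V(Y_1)+\varepsilon^2/\tau\big)$.*

*Proof.* Let $e=(e_1,e_2)=(S-Y_1,D-Y_2)$ and $Z=(Y_1,Y_2,e_1,e_2)$. With $\kappa=2/\tau$, define
$$\hat q_i=q_i+\kappa|e|^2,\qquad q_-=2(1-\tau)|Y_1|^2,$$
$$q_*=2(1+\tau)(|Y_1|^2+|Y_2|^2),\qquad q_+=q_*+3\kappa|e|^2 .$$
Young's inequality gives $q_-\le\hat q_0\le\hat q_1\le q_+$, and clearly $q_-\le q_*\le q_+$.

Write $\Delta_A=\mathbb E[A\mid y_{s\hat q_1}]-\mathbb E[A\mid y_{s\hat q_0}]$. Lemma 2 with $A=S$ and $q=q_0$, together with $q_1\le\hat q_1$, gives
$$\mathcal K\le\kappa\varepsilon^2+\int_0^\infty\|\Delta_S\|^2\frac{ds}s .\tag{6}$$
The function $\phi(s)=\operatorname{mmse}_{e_1}(s\hat q_0)$ is nonincreasing with values in $[0,\varepsilon^2]$. Since $\hat q_1\le2\hat q_0$,
$$\int_0^\infty\|\Delta_{e_1}\|^2\frac{ds}s\le\int_0^\infty\big(\phi(s)-\phi(2s)\big)\frac{ds}s\le\varepsilon^2\log2 .\tag{7}$$

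We next cancel the Gaussian part of $Y_1$, using a variant of the Föllmer drift (compare [8]). Let $\Sigma$ be the covariance of $Y_1$, and let the superscript $(1)$ denote the first of the four blocks of a vector. Set
$$w(Q)=\mathbb E\big[Y_1-\Sigma B_Q^{(1)}\,\big|\,y_Q\big]=m_Q^{(1)}+\Sigma\,(Qm_Q-y_Q)^{(1)} .$$
Later increments of $B_Q$ are centered and independent of the past, so $w$ is a martingale along every increasing chain.

Fix $s$ and put $R=(I+2s\Sigma)^{-1}$ and $\omega(q)=\|Rw(sq)\|^2$. The martingale property gives
$$\omega(q')-\omega(q)=\|R(w(sq')-w(sq))\|^2\qquad\text{for }q\le q'.$$
The form $\hat q_1-\hat q_0$ does not involve the first block, so $y^{(1)}$ does not change between these two strengths. Therefore
$$w(s\hat q_1)-w(s\hat q_0)=\Delta_{Y_1}+2s\Sigma\Delta_S=R^{-1}\Delta_S-\Delta_{e_1}.$$
Since $R\le I$ and $\omega$ is monotone,
$$\tfrac12\|\Delta_S\|^2\le\|\Delta_{e_1}\|^2+[\omega(q_+)-\omega(q_*)]+[\omega(q_*)-\omega(q_-)].\tag{8}$$
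To estimate the two brackets, note that $R(I+u\Sigma)$ has operator norm at most $2$ for $0\le u\le3s$.

Between $sq_*$ and $sq_+$, the block $y^{(1)}$ is again unchanged. The increment of $w$ is thus $I+2(1+\tau)s\Sigma$ applied to the increment of the posterior mean of $Y_1$. By Lemma 2, the first bracket has integral at most $12\kappa\varepsilon^2$ against $ds/s$.

In the second bracket only $Y_1$ and $Y_2$ are observed. They are independent, so the observation of $Y_2$ plays no role. Both terms therefore come from the process $w_u=(I+u\Sigma)m_u-\Sigma y_u$ associated with $Y_1$ alone. By (3), $dw_u=(I+u\Sigma)(\Gamma_u-\Gamma^0_u)\,d\beta_u$, whence
$$\omega(q_*)-\omega(q_-)\le4\int_{2(1-\tau)s}^{2(1+\tau)s}\mathbb E|\Gamma_u-\Gamma_u^0|^2du .$$
By (5), this has integral at most $8\log\frac{1+\tau}{1-\tau}\,\mathcal V(Y_1)$. Combining these bounds with (6), (7) and (8) proves the lemma. ∎

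Lemmas 1 and 3 give
$$\mathcal V(X_1)\le C\big(\tau\mathcal V(Y_1)+\varepsilon^2/\tau\big).$$
The hypotheses also hold with $(Y_1,-Y_2)$ in place of $(X_1,X_2)$ and $(X_1,-X_2)$ in place of $(Y_1,Y_2)$. Hence the same inequality holds with $X_1$ and $Y_1$ exchanged. Adding the two and choosing $C\tau\le1/2$ gives $\mathcal V(X_1)\le C\varepsilon^2$. By (5), $\delta(X_1)\le C\varepsilon$, and by symmetry $\delta(X_2)\le C\varepsilon$.

Finally, the square root of the covariance of $(S,D)$ has off-diagonal block $ab(\Sigma_{X_2}^{1/2}-\Sigma_{X_1}^{1/2})$. For $(Y_1,Y_2)$ this block vanishes. Two applications of (2) give $W_2(\gamma_{X_1},\gamma_{X_2})\le C\varepsilon$, which completes the proof of Theorem 1. ∎

## 4 Study of general orthogonal mixing

Throughout this section, $\mu=\mu_1\otimes\dots\otimes\mu_d$ and $\nu=\nu_1\otimes\dots\otimes\nu_d$ are product measures on $H^d$.

**Theorem 2.** *For every $\theta\in O(d)$,*
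$$\sum_{i,j}\theta_{ij}^2\,W_2^2\big(\mu_j^{\operatorname{sgn}\theta_{ij}},\nu_i\big)+\sum_{i,j}\theta_{ij}^2(1-\theta_{ij}^2)\big(\delta(\mu_j)^2+\delta(\nu_i)^2\big)\le C\,W_2^2(\theta_\#\mu,\nu).$$

### 4.1 Small angles

Theorem 1 does not cover components that are only slightly mixed. The next lemma amplifies a small angle without losing the optimal order.

**Lemma 4.** *Let $a\ge1/\sqrt2$ and $b=\sqrt{1-a^2}>0$. Suppose that*
$$Y=aA+N+e,\qquad A=aY+N'+e',$$
*with $N$ independent of $A$ and $N'$ independent of $Y$. Then $b\,\delta(Y)\le C\varepsilon$, where*
$$\varepsilon=\|e\|+\|e'\|+b^{-1}\big\|\mathbb E[ae+e'\mid Y]\big\| .$$

*Proof.* Let $n$ be the least even integer with $\lambda:=a^n\le1/2$. Then $\lambda\ge1/4$ and $n\le C/b^2$.

Construct copies $(Y_k,A_k,N_k,N'_k)$, $1\le k\le n$, of the given system. Copies $k$ and $k+1$ share the variable $A$ if $k$ is odd, and the variable $Y$ if $k$ is even. Given this shared variable $Z_k$, the earlier and later copies are independent. Put $Z_0=Y_1$ and $Z_n=Y_n$. Since $n$ is even, the reversed sequence has the same law.

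With $\rho=e+e'$, the two relations become
$$Z_k=aZ_{k-1}+\tilde N_k+(-1)^ke_k+\mathbf 1_{\{k\text{ odd}\}}\rho_k ,$$
where $\tilde N_k$ is $N'_k$ for odd $k$ and $N_k$ for even $k$. Each $\tilde N_k$ is independent of $Z_{k-1}$, hence of all earlier copies. Thus $Z_n=\lambda Z_0+\tilde N+F$, with $\tilde N$ independent of $Z_0$ and
$$F=\sum_ka^{n-k}(-1)^ke_k+\sum_{k\text{ odd}}a^{n-k}\rho_k .$$

As $1-a\le b$, we have $\|\mathbb E[\rho\mid Y]\|\le b\varepsilon$. For odd $k$, the variables $\rho_k-\mathbb E[\rho_k\mid Y_k]$ are martingale differences. The second sum therefore has norm at most $(\sqrt n+nb)\varepsilon$.

For the first sum we use a forward–backward martingale decomposition [16, 18]. Let $\bar e_k$ be the value at $Z_k$ of $\mathbb E[e\mid Y=\cdot\,]$ for even $k$, and of $\mathbb E[e\mid A=\cdot\,]$ for odd $k$. Write
$$2e_k=(e_k-\bar e_{k-1})+(e_k-\bar e_k)+(\bar e_{k-1}+\bar e_k).$$
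The first terms are forward martingale differences and the second are backward martingale differences. After multiplication by $(-1)^ka^{n-k}$, each family sums to a vector of norm at most $\sqrt n\|e\|$. The third terms sum to a vector of norm at most $2\|e\|$, by Abel summation. Altogether, $\|F\|\le C\varepsilon/b$.

By reversal, $Z_0=\lambda Z_n+\tilde N'+F'$, with $\tilde N'$ independent of $Z_n$ and $\|F'\|\le C\varepsilon/b$. Put $\lambda'=\sqrt{1-\lambda^2}$. Apply Theorem 1, with coefficients $\lambda,\lambda'$, to the pairs $(Z_0,\tilde N/\lambda')$ and $(Z_n,-\tilde N'/\lambda')$. The two errors are $-F$ and $-(\lambda F+F')/\lambda'$, so $\delta(Y)=\delta(Z_0)\le C\varepsilon/b$. ∎

We also need to compare the two laws joined by a small angle. This uses an equilateral triangle on the sphere.

**Lemma 5.** *Let $a,b\ge0$ with $a^2+b^2=1$. Let $G,G'$ have the same Gaussian law $\gamma$, with $G$ independent of $X$ and $G'$ independent of $Y$. Put $e=Y-aX-bG$ and $e'=X-aY+bG'$. Then*
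$$W_2(X,Y)\le10\big(\|e\|+\|e'\|\big).$$

*Proof.* We may assume $b>0$. Put $\varepsilon=\|e\|+\|e'\|$. Give $H^3$ the norm $(|x_0|^2+b^2|x_1|^2+b^2|x_2|^2)^{1/2}$, with quadratic Wasserstein distance $\tilde W$. Let
$$\alpha=\operatorname{Law}(X)\otimes\gamma\otimes\gamma,\qquad\alpha'=\operatorname{Law}(Y)\otimes\gamma\otimes\gamma,$$
$$Rx=(ax_0+bx_1,\,-bx_0+ax_1,\,x_2).$$
The operator $R$ has norm at most $2$. Since $b(G'+bX-aG)=ae+e'$, we have $\tilde W(R_\#\alpha,\alpha')\le2\varepsilon$.

Every $T\in O(3)$ with $T_{00}=a$ has the form $K_1RK_2$ with $K_i\in1\oplus O(2)$. Such $K_i$ preserve the norm and both measures. So $T$ has norm at most $2$, and $\tilde W(T_\#\alpha,\alpha')\le2\varepsilon$. Applying this to $T^{-1}$ also gives $\tilde W(T_\#\alpha',\alpha)\le4\varepsilon$.

As $K$ ranges over $1\oplus O(2)$, the entry $(RKR)_{00}=a^2-b^2K_{11}$ covers $[2a^2-1,1]$. Choose $K$ for which it equals $a$. Then
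$$\tilde W(\alpha,\alpha')\le\tilde W\big(\alpha,(RK)_\#\alpha'\big)+\tilde W\big((RK)_\#\alpha',(RKR)_\#\alpha\big)+\tilde W\big((RKR)_\#\alpha,\alpha'\big)\le10\varepsilon .$$
Projecting on the coordinate $x_0$ proves the claim. ∎

### 4.2 Proof of Theorem 2

Couple $X\sim\mu$ and $Y\sim\nu$ so that $E=Y-\theta X$ satisfies $\|E\|=\varepsilon:=W_2(\theta_\#\mu,\nu)$.

*Step 1: mixed components are almost Gaussian.* For $J\subset\{1,\dots,d\}$, let $P_J$ be the coordinate projection. Put $Q=\theta P_J\theta^\top$ and $p_i=Q_{ii}=\sum_{j\in J}\theta_{ij}^2$.

Suppose $1/2\le p_i<1$. With $a=\sqrt{p_i}$, $b=\sqrt{1-p_i}$ and $A=a^{-1}\sum_{j\in J}\theta_{ij}X_j$, we have
$$Y_i=aA+\sum_{j\notin J}\theta_{ij}X_j+E_i,\qquad A=aY_i+a^{-1}\sum_{k\ne i}Q_{ik}Y_k-a^{-1}(QE)_i .$$
This is the situation of Lemma 4, with $ae+e'=-a^{-1}\sum_{k\ne i}Q_{ik}E_k$. As $Q$ is an orthogonal projection, $\sum_{k\ne i}Q_{ik}^2=a^2b^2$. Hence $\|\mathbb E[ae+e'\mid Y_i]\|\le b\|\mathbb E[E\mid Y_i]\|$.

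If $p_i<1/2$, we use the complement of $J$ instead. In all cases,
$$p_i(1-p_i)\,\delta(\nu_i)^2\le C\big(\|E_i\|^2+\|(QE)_i\|^2+\|\mathbb E[E\mid Y_i]\|^2\big).$$
Centered functions of distinct $Y_i$ are orthogonal, so $\sum_i\|\mathbb E[E\mid Y_i]\|^2\le\varepsilon^2$. The right sides therefore sum to at most $C\varepsilon^2$.

For a uniformly random $J$, the mean of $p_i(1-p_i)$ is $\frac14\sum_j\theta_{ij}^2(1-\theta_{ij}^2)$. Repeating the argument with $\mu$ and $\nu$ exchanged, we bound the second sum in the theorem.

*Step 2: entries with $\theta_{ij}^2\le1/2$.* Put $t_{ij}=W_2(\gamma_{\mu_j},\gamma_{\nu_i})$. By (2),
$$\sum_{i,j}\theta_{ij}^2t_{ij}^2\le\sum_{i,j}\theta_{ij}^2\big|\Sigma_{\mu_j}^{1/2}-\Sigma_{\nu_i}^{1/2}\big|^2=\big|\theta\Sigma_\mu^{1/2}\theta^\top-\Sigma_\nu^{1/2}\big|^2\le2\varepsilon^2 .\tag{9}$$
Let $c_{ij}=\delta(\mu_j)+t_{ij}+\delta(\nu_i)$. Step 1 and (9) give
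$$\sum_{\theta_{ij}^2\le1/2}\theta_{ij}^2c_{ij}^2\le C\varepsilon^2 .\tag{10}$$
Since $W_2(\mu_j^\pm,\nu_i)\le c_{ij}$, this controls the corresponding terms of the first sum.

*Step 3: entries with $\theta_{ij}^2>1/2$.* Each row and each column contains at most one such entry. After changing the sign of $X_j$ and of column $j$, we may assume $a=\theta_{ij}>0$. Then
$$Y_i=aX_j+N+E_i,\qquad X_j=aY_i+N'-(\theta^\top E)_j,$$
where $N=\sum_{k\ne j}\theta_{ik}X_k$ and $N'=\sum_{l\ne i}\theta_{lj}Y_l$.

Let $b=\sqrt{1-a^2}$. By (1), there are $G,G'$ of law $\gamma_{\nu_i}$ with
$$\|N-bG\|^2\le\sum_{k\ne j}\theta_{ik}^2c_{ik}^2,\qquad\|N'+bG'\|^2\le2\sum_{l\ne i}\theta_{lj}^2c_{lj}^2+2t_{ij}^2 .$$
We generate $G$ from $N$, and $G'$ from $N'$, using fresh randomness. Then $G$ is independent of $X_j$ and $G'$ is independent of $Y_i$. Lemma 5 gives
$$W_2^2(\mu_j,\nu_i)\le C\Big(\|E_i\|^2+\|(\theta^\top E)_j\|^2+t_{ij}^2+\sum_{k\ne j}\theta_{ik}^2c_{ik}^2+\sum_{l\ne i}\theta_{lj}^2c_{lj}^2\Big).$$
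Summing over these entries and using (9) and (10) completes the proof. ∎

**Remark 1.** The weights in the second sum have optimal order. Let $\mu=\nu$ be the law of two independent random signs, and let $\theta$ be a rotation by a small angle $\varphi$. That sum is then of order $\varphi^2$, while $W_2^2(\theta_\#\mu,\mu)\le2\varphi^2$.

### 4.3 The distance between product measures

Define the matching cost
$$\mathsf m(\mu,\nu)^2=\min_{\pi\in S_d}\sum_{i=1}^d\min_\pm W_2^2\big(\mu_{\pi(i)}^\pm,\nu_i\big).$$

**Theorem 3.** *There is a universal constant $C$ such that, for every $d$, every $H$ and all product measures $\mu,\nu$ on $H^d$,*
$$\bar d(\mu,\nu)\le\mathsf m(\mu,\nu)\le C\,\bar d(\mu,\nu).$$

*Proof.* Signed permutations are orthogonal, which gives the first inequality. For the second we argue as Hoffman and Wielandt do for eigenvalues [11]. The matrix $(\theta_{ij}^2)$ is doubly stochastic, so by Birkhoff's theorem it is an average of permutation matrices. The first sum in Theorem 2 is therefore at least $\mathsf m(\mu,\nu)^2$. It remains to minimize over $\theta$. ∎

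**Remark 2.** Let $H=\mathbb R$. Then $\mathsf m$ is computed from $2d^2$ transport problems on the line and one assignment problem. For Gaussian measures with ordered covariance eigenvalues $a_0,a_1$, it equals $|\sqrt{a_0}-\sqrt{a_1}|$, which is exactly $\bar d$ by [19].

Equality fails in general. Let $\nu$ be the law of independent signs $(\sigma_1,\sigma_2)$, and let $\mu$ be the law of $((\sigma_1+\sigma_2)/\sqrt2,\,0)$. A rotation by $\pi/4$ gives $\bar d^{\,2}\le1$, whereas $\mathsf m^2=3-\sqrt2$. We do not determine the best constant.

## 5 Application: Recovering Latent Independent Signals

### 5.1 Observations

We observe
$$r_l=Vp_l+z_l\in H^d,\qquad l=1,\dots,n .$$
Here $V\in O(d)$ is unknown, with columns $v_j$. The $p_l$ are independent samples from an unknown product measure $\mu$, and $\mu^{(n)}$ is their empirical measure. The errors $z_l$ are arbitrary and may depend on the sample.

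### 5.2 Statistical model and estimator

The model consists of all orthogonal images of product measures. Let $\hat\rho$ be the centered empirical measure of the $r_l$. Choose $\hat V\in O(d)$ and a product measure $\hat\mu$ that minimize $W_2(\hat V_\#\hat\mu,\hat\rho)$ up to $1/n$.

Two sources with the same Gaussian law cannot be separated. We measure the distance from this situation by
$$g_{jk}=\delta(\mu_j)+\delta(\mu_k)+W_2(\gamma_{\mu_j},\gamma_{\mu_k}).$$

**Proposition 1.** *After a signed permutation of the estimated sources and of the columns of $\hat V$,*
$$\sum_jW_2^2(\hat\mu_j,\mu_j)+\sum_{j\ne k}g_{jk}^2\langle\hat v_j,v_k\rangle^2\le C\Big(W_2^2(\mu^{(n)},\mu)+\frac1n\sum_l|z_l|^2+\frac1{n^2}\Big).$$

*Proof.* Put $\theta=\hat V^\top V$ and $\nu=\hat\mu$, so that $\theta_{ij}=\langle\hat v_i,v_j\rangle$. By the choice of the estimator,
$$\varepsilon:=W_2(\theta_\#\mu,\nu)\le2W_2(\hat\rho,V_\#\mu)+1/n.$$
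Centering does not increase the distance to a centered measure. It therefore suffices to bound the left side by $C\varepsilon^2$.

By Birkhoff's theorem, there is a random permutation $\pi$ with $\mathbb P(\pi(i)=j)=\theta_{ij}^2$. Match $\nu_i$ with $\mu_{\pi(i)}$, using the sign of $\theta_{i\pi(i)}$. By Theorem 2, the first sum has mean at most $C\varepsilon^2$.

For every $i$ we have $g_{jk}\le(\delta(\mu_j)+t_{ij})+(\delta(\mu_k)+t_{ik})$. The second sum thus has mean
$$\sum_i\sum_{j\ne k}\theta_{ij}^2\theta_{ik}^2g_{jk}^2\le4\sum_{i,j}\theta_{ij}^2(1-\theta_{ij}^2)\big(\delta(\mu_j)+t_{ij}\big)^2\le C\varepsilon^2,$$
by Theorem 2 and (9). Some value of $\pi$ does at least as well as the mean of the total. ∎

**Remark 3.** Since $W_2(\mu^{(n)},\mu)\to0$ almost surely, the source laws are recovered consistently when $z_l=0$. This extends the Gaussian recovery of [19] to all square-integrable independent signals, including cases in which $V$ is not identifiable. The gaps $g_{jk}$ matter only for the directions $v_j$. They combine the eigenvalue gaps of principal component analysis with the non-Gaussianity used in independent component analysis.

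## References

1. D. Alvarez-Melis, S. Jegelka, T. Jaakkola. Towards optimal transport with global invariances. *AISTATS*, 2019.
2. H. Araki, S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81 (1981).
3. A. R. Barron. Entropy and the central limit theorem. *Ann. Probab.* 14 (1986).
4. L. D. Brown. A proof of the central limit theorem motivated by the Cramér–Rao inequality. In *Statistics and Probability: Essays in Honor of C. R. Rao*, 1982.
5. P. Comon. Independent component analysis, a new concept? *Signal Processing* 36 (1994).
6. T. Courtade, M. Fathi, A. Pananjady. Wasserstein stability of the entropy power inequality for log-concave densities. arXiv:1610.07969.
7. R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.* 23 (2013).
8. R. Eldan, D. Mikulincer. Stability of the Shannon–Stam inequality via the Föllmer process. *Probab. Theory Related Fields* 177 (2020).
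9. R. Eldan, D. Mikulincer, A. Zhai. The CLT in high dimensions: quantitative bounds via martingale embedding. *Ann. Probab.* 48 (2020).
10. Yu. R. Gabovich. Stability of the characterization of the multivariate normal distribution in the Skitovich–Darmois theorem. *J. Soviet Math.* 16 (1981).
11. A. J. Hoffman, H. W. Wielandt. The variation of the spectrum of a normal matrix. *Duke Math. J.* 20 (1953).
12. A. Jha, M. Besserve, S. Buchholz. Linear independent component analysis via optimal transport. arXiv:2607.14081.
13. A. M. Kagan, Yu. V. Linnik, C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
14. F. Laplante, C. Ambroise, P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.
15. R. S. Liptser, A. N. Shiryaev. *Statistics of Random Processes I*. Springer, 2nd edition, 2001.
16. T. J. Lyons, W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158 (1988).
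17. M. M. Mahvari, G. Kramer. Stability of Bernstein's theorem and soft doubling for vector Gaussian channels. arXiv:2212.04484.
18. A. Naor, Y. Peres, O. Schramm, S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Math. J.* 134 (2006).
19. K. Meugang Toukam. Procrustes Wasserstein metric: a modified Benamou–Brenier approach with applications to latent Gaussian distributions. arXiv:2503.16580.
20. K. Meugang Toukam, M. von Renesse, J. Storn. Dynamical optimal transport with $\mathfrak{so}(d)$-invariance: from theory to computation. arXiv:2607.16782.
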